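\documentclass[oneside,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage[a4paper]{geometry}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
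\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title[Gradient structures and mixing for the Amari model]{Gradient structures and exponential mixing for the stochastic Amari neural field model with general connectivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the Amari neural field equation on a bounded domain, with additive noise and a bounded Lipschitz gain function. Kuehn and T\"olle treated symmetric semidefinite kernels, with noise matched to the kernel. We prove exponential mixing in the Wasserstein distance with no symmetry, sign or smallness condition on the kernel, under any one of three nondegeneracy conditions on the noise. For the logistic gain and a noise intensity bounded above and below, our condition is sharp: the field is mixing for every bounded kernel if and only if, outside a null set, no two sites receive the same or opposite noise. On an interval, one Brownian motion suffices. We also characterize gradient structures and detailed balance, for a class of analytic gains and under separation conditions. In particular, for the logistic gain on a connected domain, a symmetric kernel that does not vanish near the diagonal gives a gradient flow in a Hilbert space containing the range of the kernel operator only if it is semidefinite. In this setting, this confirms a conjecture of Kuehn and T\"olle.
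\end{abstract}

\subjclass[2020]{Primary: 60H15, 37A25; Secondary: 60H07, 92C20}
\keywords{Stochastic Amari neural field equation; gradient flow; nonlocal Hilbert space; degenerate noise; exponential mixing; Gibbs measure}
\maketitle

\section{Introduction}

This paper concerns the neural field equation
\begin{equation}\label{eq:intro}
\partial_t u(x,t)=-\alpha u(x,t)+\int_{\Bcal}w(x,y)f(u(y,t))\,\dd y+\sum_{j\ge1}b_j(x)\,\dot\beta^j_t
\end{equation}
on a bounded set $\Bcal\subset\R^d$. Here $u$ is the mean activity of a piece of cortex, $\alpha>0$ is its rate of decay, $w$ is the connectivity kernel and $f$ is the gain function. The $\beta^j$ are independent Brownian motions. We call the $b_j$ the \emph{noise profiles}, and all but one of them may vanish. We write $K$ for the integral operator with kernel $w$.

The deterministic model is due to Amari \cite{Amari}; see Bressloff \cite{Bressloff} for its uses. Its interesting regimes, such as multistability and wave propagation, occur when the coupling is strong compared with the decay, and they often involve both excitation and inhibition. It is natural to ask whether, in these regimes, the noisy field forgets its initial state and whether it relaxes along an energy landscape.

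Well-posedness of \eqref{eq:intro} was established by Kuehn and Riedler \cite{KR} and by Faugeras and Inglis \cite{FI}. Kuehn and T\"olle \cite{KT} showed that the equation is a gradient flow in a nonlocal Hilbert space $H_{-1}$ if $K$ is symmetric and semidefinite. For nonnegative $K$ and noise matched to $K$, they obtained a unique invariant measure of Gibbs type. They conjectured that some kernels admit no gradient structure in any adapted Hilbert space. Otsetova and T\"olle \cite{OT} proved exponential mixing when the symmetric part of $K$ is semidefinite and dominates the antisymmetric part, under smallness conditions which include $\|K\|\Lip(f)<\alpha$. They allow multiplicative noise and some unbounded domains, and they leave kernels of mixed sign as an open problem. Their smallness condition makes the deterministic flow a contraction, so it excludes multistability. Lucente, Gradenigo and Salasnich \cite{LGS} derived the condition for detailed balance in the linearized equation.

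We remove all of these structural conditions on the kernel, for additive noise and bounded Lipschitz gains. Theorem \ref{thm:mixing} gives a unique invariant measure and exponential mixing in each of three situations. In the first, the closed span of the profiles contains the range of $K$; this includes the noise of \cite{KT}. In the second, $f$ belongs to a class of analytic functions containing the usual sigmoids, the profiles are bounded, and no two sites receive perfectly correlated noise. In the third, $f$ is logistic, $w$ is bounded, the noise intensity is bounded above and below, and no two sites receive equal or opposite noise. The last two conditions on the noise do not involve $K$ and can be met with finitely many Brownian motions. Theorem \ref{thm:sharp} shows that the third is necessary if mixing is to hold for all bounded kernels.

The same mechanism determines the gradient structures. For analytic gains in our class, and under a separation or symmetry hypothesis, Theorem \ref{thm:gradient} shows that a gradient structure exists exactly when $K$ is a nonnegative operator composed with multiplication by a function of arbitrary sign. Corollary \ref{cor:conj} deduces the conjecture of \cite{KT} for spaces containing the range of $K$. In the second and third situations above, Theorem \ref{thm:gibbs} gives the corresponding criterion for detailed balance.

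The general route to mixing is not new. It combines a Malliavin derivative with dense range, a linearization that is a contraction up to a compact term, and irreducibility. It goes back to Hairer and Mattingly \cite{HM06,HM08}, and qualitative versions were given by Kuksin, Nersesyan and Shirikyan \cite{KNS} for bounded noise and by Liu and Lu \cite{LL} for Brownian noise. We include a short proof of the version we need. Our contribution to this part is to obtain density and irreducibility for an arbitrary kernel, and to show that the resulting condition is sharp. For finite networks, separation up to sign is the condition under which Sontag and Sussmann \cite{SS} proved controllability for every weight matrix. Lemma \ref{lem:sep} is a continuum version of the linear independence of sigmoids \cite{Sussmann}, and its Fourier argument is in the spirit of Cybenko \cite{Cybenko}.

\subsection*{Structure of the paper}
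Section \ref{sec:model} contains the assumptions, the separation lemma (Subsection \ref{sub:sep}) and the classification of gradient structures (Subsection \ref{sub:grad}). Mixing, its sharpness and detailed balance are treated in Section \ref{sec:erg}. Section \ref{sec:ex} gives examples and Section \ref{sec:sum} a summary. Appendix \ref{app} contains a lemma on Laplace transforms.

\section{The stochastic Amari model}\label{sec:model}

Let $\Bcal\subset\R^d$ be compact and of positive measure. Let $H:=L^2(\Bcal)$, with inner product $(\cdot,\cdot)$ and norm $\|\cdot\|$. The following is assumed throughout, unless stated otherwise.

\begin{assumption}\label{as:1}
We have $\alpha>0$, $w\in L^2(\Bcal\times\Bcal)$ and $\sum_j\|b_j\|^2<\infty$. The gain $f:\R\to\R$ is bounded and Lipschitz continuous.
\end{assumption}

Put $F(u):=f\circ u$, $\varphi(s):=\int_0^sf$ and $L:=\|K\|\Lip(f)$. We fix Borel versions of the profiles such that $b(x):=(b_j(x))_j\in\ell^2$ for all $x$, and we call the $\ell^2$-norm $|b(x)|$ the \emph{noise intensity}. Define $B:\ell^2\to H$ by $Bv:=\sum_jv_jb_j$, and put $W:=(\beta^j)_j$ and $X:=BW$. The covariance $Q:=BB^*$ has kernel $Q(x,y)=\sum_jb_j(x)b_j(y)$. We write
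\[
\Ncal:=\overline{\operatorname{span}}\{b_j\}=\overline{Q(H)}
\]
for the support of the law of $X_1$. Equation \eqref{eq:intro} now reads
\begin{equation}\label{eq:spde}
\dd U_t=[-\alpha U_t+KF(U_t)]\,\dd t+B\,\dd W_t,\qquad U_0=u\in H.
\end{equation}
A noise level $\varepsilon>0$ can be absorbed in $B$; none of our hypotheses depends on it.

The drift is Lipschitz, so \eqref{eq:spde} has a unique solution $U^u$ for every continuous path $X$, and $\|U^u_t-U^v_t\|\le e^{Lt}\|u-v\|$. Thus $P_tG(u):=\E G(U^u_t)$ is a Feller semigroup. Let $Z_t:=\int_0^te^{-\alpha(t-s)}\dd X_s$. Its law tends to $\mu_0:=N(0,Q/(2\alpha))$ as $t\to\infty$. Variation of constants gives
\begin{equation}\label{eq:incl}
U^u_t-e^{-\alpha t}u-Z_t\in\Ccal_0:=\{\alpha^{-1}Kg:\ |g|\le\|f\|_\infty\text{ a.e.}\},
\end{equation}
and $\Ccal_0$ is compact, convex and symmetric. Hence there is $c_1\ge1$, with $\|\cdot\|\le c_1$ on $\Ccal_0$, such that
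\begin{equation}\label{eq:mom}
(\E\|U^u_t\|^2)^{1/2}\le e^{-\alpha t}\|u\|+c_1\qquad(t\ge0).
\end{equation}

\begin{lem}\label{lem:basic}
\begin{enumerate}
\item For each $u$, the time averages of the laws of $U^u_t$ are tight, and their limit points are invariant. Every invariant probability measure is the law of a sum $Z_\infty+Y$, where $Z_\infty\sim\mu_0$ and $Y\in\Ccal_0$.
\item Let $f\in C^1$ and let $D(u)$ be multiplication by $f'(u)$. Then $KF:H\to H$ is continuously Fr\'echet differentiable, with derivative $KD(u)$.
\end{enumerate}
\end{lem}

\begin{proof}
The first claim in (1) follows from \eqref{eq:incl} and the Krylov--Bogoliubov theorem. For the second, take a stationary solution. The laws of $(U_t,Z_t)$ are tight, and by \eqref{eq:incl} any limit point as $t\to\infty$ is concentrated on $\{(u,z):u-z\in\Ccal_0\}$.

For (2), dominated convergence shows that $KD(u)$ is the G\^ateaux derivative and that $u\mapsto D(u)$ is strongly continuous. As $K^*$ is compact, $u\mapsto D(u)K^*=(KD(u))^*$ is continuous in norm.
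\end{proof}

Some of our results need more regularity of the gain.

\begin{assumption}\label{as:2}
The gain $f$ is not constant, and $f'(s)=\int_\R e^{\ii\xi s}\,m(\dd\xi)$ for a complex measure $m$ with $\int e^{c_0|\xi|}\,|m|(\dd\xi)<\infty$ for some $c_0>0$.
\end{assumption}

We call $f$ \emph{logistic} if $f(s)=(1+e^{-\kappa s})^{-1}$ with $\kappa>0$. The two sigmoids named in \cite{KT} correspond to $\kappa=1,2$. Assumption \ref{as:2} then holds with $m(\dd\xi)=\xi\,\dd\xi/(2\kappa\sinh(\pi\xi/\kappa))$. It also holds for $\tanh$, $\arctan$ and the error function, with any slope and threshold.

\subsection{Separation of sites}\label{sub:sep}

\begin{defn}
Let $g=(g_j)_{j\ge1}$ be a sequence of Borel functions on $\Bcal$. It is \emph{separating} if there is a Borel set $\Bcal_0$ of full measure such that $g(x),g(y)\in\R^\N$ are linearly independent for all distinct $x,y\in\Bcal_0$. It is \emph{separating up to sign} if we only require $g(x)\ne\pm g(y)$. A subspace of $H$ is \emph{separating} if it contains a separating sequence.
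\end{defn}

Thus $b$ is separating if and only if $|Q(x,y)|^2<Q(x,x)Q(y,y)$ for all distinct $x,y$ outside a null set. Every dense subspace of $H$ is separating, because $1,x_1,\dots,x_d$ are a.e.\ limits of its elements. We denote by $\Ecal$ the linear space of those $u\in H$ with $\int_\Bcal e^{\lambda|u|}\dd x<\infty$ for all $\lambda>0$.

\begin{lem}\label{lem:sep}
Let Assumption \ref{as:2} hold. Let $u\in H$ and $q\in L^1(\Bcal)$, and suppose that
\[
\int_\Bcal f'(u+h)\,q\,\dd x=0
\]
for every finite linear combination $h$ of the $g_j$. Then $q=0$ in each of the following cases.
\begin{enumerate}
\item $g$ is separating.
\item $u=0$, $f'(0)\neq0$ and $q=g_1g_4-g_2g_3$.
\item $f$ is logistic, $u\in\Ecal$, $q\in H$, and $g$ is $\ell^2$-valued, separating up to sign and satisfies $\operatorname{ess\,inf}|g|>0$.
\end{enumerate}
\end{lem}

\begin{proof}
We have $m\ne0$. Since $f$ is bounded, $m(\{0\})=\lim_{R\to\infty}(f(R)-f(-R))/(2R)=0$. Consider
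\[
\nu(\dd\xi,\dd x):=e^{\ii\xi u(x)}q(x)\,m(\dd\xi)\,\dd x,\qquad T(\xi,x):=\xi g(x)\in\R^\N.
\]
The Fourier transform of the image measure $T_*\nu$ at a finitely supported vector $r$ is $\int f'(u+\sum_jr_jg_j)q\,\dd x=0$. Hence $T_*\nu=0$.

(1) The map $T$ is injective on $(\R\setminus\{0\})\times\Bcal_0$, which carries $\nu$. An injective Borel map between standard Borel spaces sends Borel sets to Borel sets \cite[Theorem 15.1]{Kechris}. So $\nu=0$, and $q=0$.

(2) Integrating $y\mapsto\sgn(y_1y_4-y_2y_3)$ against $T_*\nu$ gives $f'(0)\int|q|\,\dd x=0$.

(3) After rescaling, we may take $\kappa=1$. For $y\in\ell^2\setminus\{0\}$, let $\varsigma(y)$ be the sign of the first nonzero entry, and put $s(y):=\varsigma(y)|y|$ and $e(y):=y/s(y)$. Then $s(\xi y)=\xi s(y)$ and $e(\xi y)=e(y)$ for $\xi\ne0$. Let $\chi$ be a bounded real Borel function, and integrate $\chi(e(y))e^{\ii ts(y)}$ against $T_*\nu$. Since $f'$ is even, we obtain
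\begin{equation}\label{eq:ray}
\int_\Bcal\chi(e(g))\,f'\big(\varsigma(g)u+t|g|\big)\,q\,\dd x=0\qquad(t\in\R).
\end{equation}

Suppose that $q\neq0$, and let $\ell>0$ be the essential infimum of $|g|$ on $\{q\ne0\}$. Let $\varrho$ be the image of $\chi(e(g))e^{-\varsigma(g)u}q\,\dd x$ under $|g|$. It is a finite signed measure on $[\ell,\infty)$. We have $|f'(z)-e^{-z}|\le2e^{-2z}$ for all $z\in\R$, and $e^{2|u|}q\in L^1$. Thus \eqref{eq:ray} gives
\[
\Big|\int e^{-tz}\varrho(\dd z)\Big|\le Ce^{-2\ell t}\qquad(t\ge0).
\]
By Lemma \ref{lem:laplace}, $\varrho$ vanishes on $[\ell,2\ell)$. As $\chi$ was arbitrary, the image of $1_{\{|g|<2\ell\}}e^{-\varsigma(g)u}q\,\dd x$ under $x\mapsto(e(g(x)),|g(x)|)$ is zero. This map is injective outside a null set. As in (1), it follows that $q=0$ a.e.\ on $\{|g|<2\ell\}$, which contradicts the definition of $\ell$.
\end{proof}

\subsection{Gradient structures in nonlocal Hilbert spaces}\label{sub:grad}

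Let $\Xcal$ be a Hilbert space with a continuous embedding $\iota:\Xcal\to H$, and put $M:=\iota\iota^*$. Then $M$ is a nonnegative operator on $H$, its range is dense in $\Xcal$, and
\[
(v,M\phi)_\Xcal=(v,\phi)\qquad(v\in\Xcal,\ \phi\in H).
\]
Conversely, every bounded nonnegative $M$ arises from exactly one such space, namely $M^{1/2}(H)$ with the norm $\|M^{-1/2}\cdot\|$. The space $H_{-1}$ of \cite{KT} corresponds to $M=\pm K$; see also \cite[Section 2.2]{OT}.

\begin{defn}
The space $\Xcal$ is \emph{adapted} if $K(H)\subset\Xcal$. It \emph{carries a gradient structure} if it is adapted and there is a G\^ateaux differentiable $\Theta:\Xcal\to\R$ with
\[
\mathrm D\Theta(u)h=(\alpha u-KF(u),h)_\Xcal\qquad(u,h\in\Xcal).
\]
\end{defn}

If $\Xcal$ is adapted, then $K:H\to\Xcal$ is bounded by the closed graph theorem. If also $B$ is Hilbert--Schmidt into $\Xcal$, then \eqref{eq:spde} shows that solutions starting in $\Xcal$ have continuous paths in $\Xcal$.

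\begin{thm}\label{thm:gradient}
Let $\Xcal$ be adapted, and consider the condition that, for some measurable $a:\Bcal\to\R$,
\begin{equation}\label{eq:factor}
K^*\phi=a\,M\phi\quad\text{for all }\phi\in H.
\end{equation}
\begin{enumerate}
\item If \eqref{eq:factor} holds, then $\Xcal$ carries a gradient structure, with
\[
\Theta(u)=\frac\alpha2\|u\|_\Xcal^2-\Phi(u),\qquad\Phi(u):=\int_\Bcal a\,\varphi(u)\,\dd x.
\]
\item Let Assumption \ref{as:2} hold. Suppose either that $\Xcal$ is separating, or that $K=K^*$ and $f'(0)\ne0$. If $\Xcal$ carries a gradient structure, then \eqref{eq:factor} holds.
\end{enumerate}
\end{thm}

\begin{proof}
(1) The adjoint of $K:H\to\Xcal$ maps $M\phi$ to $K^*\phi=aM\phi$. By density, and passing to a.e.\ convergent subsequences, it maps every $h\in\Xcal$ to $ah$. So $ah\in H$ and $(Kg,h)_\Xcal=(g,ah)$ for $g\in H$. Since $\varphi$ is Lipschitz and $\varphi(0)=0$, the functional $\Phi$ is finite on $\Xcal$. Dominated convergence gives $\mathrm D\Phi(u)h=(F(u),ah)=(KF(u),h)_\Xcal$.

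(2) Let $u\in\Xcal$ and $\phi,\psi\in H$, and put $v=u+rM\phi+r'M\psi$. The partial derivatives of $(r,r')\mapsto\Theta(v)$ are $(\alpha v-KF(v),\phi)$ and $(\alpha v-KF(v),\psi)$. They are $C^1$ by Lemma \ref{lem:basic}. Equality of the mixed derivatives yields
\begin{equation}\label{eq:curl}
\int_\Bcal f'(u)\,q_{\phi,\psi}\,\dd x=0,\qquad q_{\phi,\psi}:=K^*\phi\,M\psi-K^*\psi\,M\phi.
\end{equation}
If $\Xcal$ is separating, Lemma \ref{lem:sep}(1) gives $q_{\phi,\psi}=0$. In the symmetric case the same follows from Lemma \ref{lem:sep}(2), applied to $g=(K\phi,K\psi,M\phi,M\psi,0,\dots)$, whose entries lie in $\Xcal$.

Let $(\psi_i)$ be dense in $H$. Put $a(x):=K^*\psi_i(x)/M\psi_i(x)$ for the first $i$ with $M\psi_i(x)\ne0$. Then \eqref{eq:factor} holds a.e.\ on the set where such an $i$ exists. On the complement, where we put $a=0$, every element of $\Xcal$ vanishes a.e. If $\Xcal$ is separating, the complement is therefore null. If $K=K^*$, both sides of \eqref{eq:factor} vanish on it.
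\end{proof}

For symmetric kernels, the construction of \cite{KT} is therefore essentially the only one.

\begin{cor}\label{cor:conj}
Let Assumption \ref{as:2} hold with $f'(0)\ne0$, and let the interior of $\Bcal$ be connected and of full measure in $\Bcal$. Let $w$ be symmetric, with $w(x,y)\ne0$ for a.e.\ $(x,y)$ such that $|x-y|<r$, for some $r>0$. Then some adapted space carries a gradient structure if and only if $K\ge0$ or $K\le0$. In that case the space is $H_{-1}$, up to a constant factor in the norm.
\end{cor}

\begin{proof}
If $\pm K\ge0$, take $M=\pm K$ and $a=\pm1$. Conversely, a gradient structure gives $K\phi=aM\phi$. For $\phi,\psi$ vanishing outside $\{|a|\le n\}$, the expression $(K(a\phi),\psi)=(M(a\phi),a\psi)$ is symmetric in $\phi$ and $\psi$. Hence $w(x,y)(a(x)-a(y))=0$ a.e. So $a$ is a.e.\ constant on every small ball in $\Bcal$, and by connectedness it is a.e.\ constant. Since $K\ne0$, the constant is nonzero, and $M=K/a$.
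\end{proof}

\begin{rem}
The corollary concerns a fixed inner product. For symmetric $K$ and increasing $f$, Hopfield's energy \cite{Hopfield} is a Lyapunov function even if $K$ is indefinite. It corresponds to a metric that depends on the state; see \cite[Section 6]{KR}.
\end{rem}

\section{Ergodicity and exponential mixing}\label{sec:erg}

We now drop the gradient structure. Our last assumption concerns the noise.

\begin{assumption}\label{as:3}
One of the following holds.
\begin{enumerate}
\item[(N1)] $K(H)\subset\Ncal$.
\item[(N2)] Assumption \ref{as:2} holds, each $b_j$ is bounded, and $b$ is separating.
\item[(N3)] $f$ is logistic, $w$ is bounded, $c^{-1}\le|b|\le c$ a.e.\ for some $c\geq1$, and $b$ is separating up to sign.
\end{enumerate}
\end{assumption}

\begin{thm}\label{thm:mixing}
Under Assumptions \ref{as:1} and \ref{as:3}, equation \eqref{eq:spde} has exactly one invariant probability measure $\mu$. There are $C,\gamma>0$ such that
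\begin{equation}\label{eq:mix}
\Big|P_tG(u)-\int_HG\,\dd\mu\Big|\le Ce^{-\gamma t}(1+\|u\|)\Lip(G)
\end{equation}
for all $t\ge0$, all $u\in H$ and all Lipschitz functions $G:H\to\R$.
\end{thm}

The proof occupies the next three subsections, in which Assumption \ref{as:3} is in force. Put $\Rcal:=H$ under (N1) or (N2), and $\Rcal:=\Ecal$ under (N3). Under (N3), the set $\Ccal_0$ is bounded in $L^\infty$, and $Z_t(x)$ is a centered Gaussian variable with variance bounded in $x$. So in all cases $U^u_1\in\Rcal$ a.s.\ for $u\in\Rcal$. By Lemma \ref{lem:basic}, every invariant measure is concentrated on $\Rcal$.

\subsection{Propagation of the noise}

In this subsection we assume (N2) or (N3). Fix $u$, write $U=U^u$ and $D_t:=D(U_t)$, and let $J_{s,t}$ be the evolution operator of $\dot z=(-\alpha+KD_t)z$. By Lemma \ref{lem:basic}, $U_1$ is a $C^1$ function of $(u,X)$. Its derivative in $u$ is
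\begin{equation}\label{eq:jac}
J_{0,1}=e^{-\alpha}I+S,\qquad S:=K\int_0^1e^{-\alpha(1-t)}D_tJ_{0,t}\,\dd t.
\end{equation}
Its derivative along the shift of $W$ by $\int_0^\cdot v_t\,\dd t$, where $v\in L^2(0,1;\ell^2)$, is
\[
\Acal v:=\int_0^1J_{t,1}Bv_t\,\dd t.
\]
The operator $\Acal$ and the Hilbert--Schmidt operator $S$ have deterministic bounds, uniform in $u$. For each noise path they are continuous in $u$ for the operator norm.

We use a qualitative form of Norris's lemma; compare the notion of true roughness in \cite{FS}.

\begin{lem}\label{lem:rough}
Almost surely, the following holds. Let $\eta\in C^1(\R)$ be bounded with bounded derivative, and let $q:[0,1]\to H$ be Lipschitz. If $(\eta(U_t),q_t)=0$ for all $t$, then $(\eta'(U_t)h,q_t)=0$ for all $t$ and all $h\in\Ncal$.
\end{lem}

\begin{proof}
For fixed $t$, $h\in\Ncal$ and $\delta>0$, the events $\{\|\sqrt k(X_{t+1/k}-X_t)-h\|<\delta\}$ have the same positive probability. So infinitely many of them occur with positive probability, and hence almost surely by Blumenthal's law. By separability, almost surely, for every rational $t\in[0,1)$ and every $h\in\Ncal$ there are $\tau_n\downarrow0$ with
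\[
U_{t+\tau_n}=U_t+\sqrt{\tau_n}\,h+o(\sqrt{\tau_n})\quad\text{in }H.
\]
On this event, which does not depend on $\eta$ or $q$, the Lipschitz bounds give
\[
0=\frac{(\eta(U_{t+\tau_n}),q_{t+\tau_n})-(\eta(U_t),q_t)}{\sqrt{\tau_n}}
=\Big(\frac{\eta(U_t+\sqrt{\tau_n}h)-\eta(U_t)}{\sqrt{\tau_n}},q_t\Big)+o(1).
\]
The right side tends to $(\eta'(U_t)h,q_t)$. Continuity extends the conclusion to all $t\in[0,1]$.
\end{proof}

\begin{prop}\label{prop:dense}
For every $u\in\Rcal$, almost surely $\ker\Acal^*\subset\ker K^*$.
\end{prop}

\begin{proof}
Fix a path for which Lemma \ref{lem:rough} holds and $U_1\in\Rcal$. Let $\Acal^*\phi=0$, and put $p_t:=J_{t,1}^*\phi$ and $q_t:=K^*p_t$. Then $p$ is $C^1$ with $\dot p_t=\alpha p_t-D_tq_t$, and $B^*p_t=0$ for all $t$. Differentiating $(p_t,b_j)=0$ gives $(f'(U_t),b_jq_t)=0$.

Let $h$ be a finite linear combination of the profiles. Since $h$ and $b_j$ are bounded, $t\mapsto h^kb_jq_t$ is Lipschitz in $H$ for every $k$. By Lemma \ref{lem:rough} and induction,
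\[
(f^{(k+1)}(U_t),h^kb_jq_t)=0\qquad(k\ge0,\ t\in[0,1]).
\]
By Assumption \ref{as:2}, the function $r\mapsto\int f'(U_1+rh)b_jq_1\,\dd x$ is holomorphic in the strip $|\operatorname{Im}r|\,\|h\|_\infty<c_0$. All its derivatives vanish at $0$, so it vanishes at $r=1$. Lemma \ref{lem:sep}, case (1) or (3), now gives $b_jq_1=0$ for every $j$. As $b\ne0$ a.e., we conclude that $K^*\phi=q_1=0$.
\end{proof}

\subsection{A gradient estimate}

Let $\Dcal$ be the class of all Lipschitz functions on $H$ under (N1), and the class of Lipschitz $C^1$ functions otherwise. It is preserved by $P_t$. For $G\in\Dcal$, put
\[
|\nabla G|(u):=\limsup_{v\to u}\frac{|G(v)-G(u)|}{\|v-u\|},\qquad N(G):=\sup_u\frac{|G(u)-G(0)|}{1+\|u\|}.
\]
By a \emph{weight} we mean a function $V=(A+|\cdot|_*)^p$, where $A,p\ge1$ and $|\cdot|_*$ is a continuous norm on $H$. Put $[G]_V:=\sup|\nabla G|/V$. Since $V$ is convex, integration along a segment gives
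\begin{equation}\label{eq:twopoint}
|G(u)-G(v)|\le[G]_V\|u-v\|\max\{V(u),V(v)\}.
\end{equation}
In particular,
\begin{equation}\label{eq:crude}
|\nabla P_1G|\le e^L[G]_V(P_1V^2)^{1/2}.
\end{equation}
Near points of $\Rcal$, the factor $e^L$ can be replaced by a contraction.

\begin{lem}\label{lem:local}
Every $u_0\in\Rcal$ has an open neighborhood $O$ and a constant $C$ such that, for all weights $V$, all $G\in\Dcal$ and all $u\in O$,
\[
|\nabla P_1G|(u)\le e^{-\alpha/2}[G]_V(P_1V^2(u))^{1/2}+CN(G).
\]
\end{lem}

\begin{proof}
\emph{Case (N1).} We use an asymptotic coupling, as in \cite{HMS}. Truncate the singular value decomposition of $K$, and approximate the remaining left singular vectors by elements of $B(\ell^2)$. This gives a finite rank operator $\Gamma:H\to\ell^2$ with $\|K-B\Gamma\|\Lip(f)\le\alpha/2$. Let $U=U^u$, and let $\tilde U$ solve
\[
\dd\tilde U_t=[-\alpha\tilde U_t+KF(\tilde U_t)]\dd t+B(\dd W_t+k_t\,\dd t),\qquad k_t:=\Gamma(F(U_t)-F(\tilde U_t)),
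\]
with $\tilde U_0=v$. The difference $U-\tilde U$ has derivative $-\alpha(U-\tilde U)+(K-B\Gamma)(F(U)-F(\tilde U))$. Hence
\begin{equation}\label{eq:couple}
\|U_t-\tilde U_t\|\le e^{-\alpha t/2}\|u-v\|,\qquad|k_t|\le Ce^{-\alpha t/2}\|u-v\|.
\end{equation}
By Girsanov's theorem, $P_1G(v)=\E[Y G(\tilde U_1)]$ for a density $Y$ with $\E(Y-1)^2\le e^{C^2\|u-v\|^2}-1$. Therefore
\[
|P_1G(u)-P_1G(v)|\le\E|G(U_1)-G(\tilde U_1)|+\|Y-1\|_{L^2(\Omega)}\|G(\tilde U_1)-G(0)\|_{L^2(\Omega)}.
\]
Divide by $\|u-v\|$, let $v\to u$, and use \eqref{eq:twopoint}, \eqref{eq:couple} and \eqref{eq:mom}. The claim follows for any bounded $O$.

\emph{Cases (N2) and (N3).} Let $\Omega$ carry the $\sigma$-algebra generated by $W|_{[0,1]}$, and let $L_2(H)$ denote the Hilbert--Schmidt operators. Consider finite sums
\[
\Xi\xi=\sum_i\zeta_i\,(g_i,\xi)\,v_i\qquad(\xi\in H),
\]
where $g_i\in H$, $v_i\in L^2(0,1;\ell^2)$, and each $\zeta_i$ is a $C_b^\infty$ function of finitely many Wiener integrals. We claim that, at $u=u_0$, the operator $S$ lies in the closure of the set of all $\Acal\Xi$ in $L^2(\Omega;L_2(H))$. Indeed, let $Y$ be orthogonal to this set. Then $\E[\zeta(Yg,\Acal v)]=0$ for all $\zeta,g,v$, so $\Acal^*Y=0$ a.s. Proposition \ref{prop:dense} gives $K^*Y=0$, and \eqref{eq:jac} gives $S^*Y=0$. Thus $Y$ is orthogonal to $S$, which proves the claim.

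We can therefore fix $\Xi$ such that, in operator norm,
\[
(\E\|S-\Acal\Xi\|^2)^{1/2}<e^{-\alpha/2}-e^{-\alpha}
\]
at $u=u_0$. By dominated convergence, this persists for $u$ in a bounded open neighborhood $O$ of $u_0$. For $u\in O$ and $\|\xi\|=1$,
\[
(\nabla P_1G(u),\xi)=\E\big(\nabla G(U_1),e^{-\alpha}\xi+(S-\Acal\Xi)\xi\big)+\sum_i(g_i,\xi)\,\E\big[\zeta_i(\nabla G(U_1),\Acal v_i)\big].
\]
The first term is at most $e^{-\alpha/2}[G]_V(P_1V^2(u))^{1/2}$. Write $\partial_v$ for the derivative along the shift by $\int_0^\cdot v$. Gaussian integration by parts gives
\[
\E\big[\zeta_i(\nabla G(U_1),\Acal v_i)\big]=\E\Big[(G(U_1)-G(0))\Big(\zeta_i\int_0^1\langle v_i,\dd W\rangle-\partial_{v_i}\zeta_i\Big)\Big].
\]
By \eqref{eq:mom}, this is bounded by $CN(G)$ on $O$.
\end{proof}

The flow does not make bounded sets compact, so Lemma \ref{lem:local} need not be uniform on balls. We compensate by a weight that is large outside a thin neighborhood of a compact set.

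\begin{prop}\label{prop:LY}
There are a weight $V$ and a constant $C_2>0$ such that
\[
[P_nG]_V\le e^{-\alpha n/4}[G]_V+C_2N(G)\qquad(n\in\N,\ G\in\Dcal).
\]
\end{prop}

\begin{proof}
Choose a compact, convex, symmetric set $\Ccal\supset\Ccal_0$ with $\P(Z_1\in\Ccal)>3/4$. Under (N3), intersect it with the closed convex set $\{g:\int\exp(g^2/\Lambda^2)\,\dd x\le\Lambda\}$. For large $\Lambda$, the latter contains $\Ccal_0$ and contains $Z_1$ with probability greater than $3/4$. In all cases we now have $\Ccal_0\subset\Ccal\subset\Rcal$ and $\P(Z_1\in\Ccal)>1/2$. Let $|\cdot|_\Ccal$ be the Minkowski functional of $\Ccal$. By the Gaussian zero--one law and Fernique's theorem for measurable seminorms \cite[Chapter 2]{Bogachev}, the variable $Y:=1+|Z_1|_\Ccal$ has finite moments of all orders. Choose first $p\ge1$ and then $A\ge1$ such that
\[
e^L\Big(\frac{1+e^{-\alpha}}2\Big)^p\le e^{-\alpha/2},\qquad\big(1+\|Y\|_{L^{2p}(\Omega)}/A\big)^p\le e^{\alpha/4}.
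\]

Cover the compact set $A\Ccal\subset\Rcal$ by finitely many neighborhoods from Lemma \ref{lem:local}, and let $O$ be their union. Choose $r>0$ so small that $A\Ccal_r\subset O$, where $\Ccal_r:=\Ccal+\{\|\cdot\|\le r\}$. The Minkowski functional $|\cdot|_r$ of $\Ccal_r$ is a continuous norm with $|\cdot|_r\le|\cdot|_\Ccal$. Put $V:=(A+|\cdot|_r)^p$. By \eqref{eq:incl}, $|U^u_1|_r\le e^{-\alpha}|u|_r+Y$, and so
\[
(P_1V^2(u))^{1/2}\le e^{\alpha/4}(A+e^{-\alpha}|u|_r)^p.
\]
If $|u|_r<A$, then $u\in O$ and Lemma \ref{lem:local} applies. If $|u|_r\ge A$, then $A+e^{-\alpha}|u|_r\le\frac12(1+e^{-\alpha})(A+|u|_r)$, and we use \eqref{eq:crude}. Together these give
\[
[P_1G]_V\le e^{-\alpha/4}[G]_V+CN(G).
\]
By \eqref{eq:mom}, $N(P_kG)\le(2+2c_1)N(G)$ for all $k$. Iteration completes the proof.
\end{proof}

\subsection{Irreducibility and convergence}

A large and rapidly oscillating input averages out the slope of a bounded gain, and so switches off the coupling. In control theory this device is called dither \cite{ZS}.

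\begin{prop}\label{prop:irr}
For all $R,\eta>0$ and all sufficiently large $n\in\N$, there is $\rho>0$ such that
\[
\P\big(\|U^u_n-U^v_n\|\le\eta,\ \|U^u_n\|\le c_1+2\big)\ge\rho\qquad\text{whenever }\|u\|,\|v\|\le R.
\]
\end{prop}

\begin{proof}
Since $X_1(x)\sim N(0,|b(x)|^2)$, almost every realization $h\in\Ncal$ of $X_1$ satisfies $\{h=0\}=\{b=0\}$ up to a null set. Fix such an $h$. By Assumption \ref{as:3}, every element of $K(H)$ vanishes a.e.\ on $\{h=0\}$.

For $z\in L^1(0,n;H)$, let $y^{u}$ solve $\dot y=-\alpha y+KF(y+z)$ with $y_0=u$. For $\|u\|\le R$, this path is bounded by $R+c_1$ and is Lipschitz in time, uniformly in $z$. Moreover, $y^u_n$ is a Lipschitz function of $z\in L^1$, uniformly in $u$. For $z=Z$ we have $U^u=y^u+Z$.

Take $z_t:=\lambda\{kt\}h$, where $\lambda>0$, $k\in\N$ and $\{\cdot\}$ is the fractional part. Put $\bar F(y):=\int_0^1F(y+\lambda rh)\,\dd r$. Freezing $y^u_t$ and the exponential factor on each interval of length $1/k$, we get
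\[
y^u_n=e^{-\alpha n}u+\int_0^ne^{-\alpha(n-t)}K\bar F(y^u_t)\,\dd t+O(1/k),
\]
uniformly in $\|u\|\le R$. Where $h\ne0$, we have $\bar F(y)=(\varphi(y+\lambda h)-\varphi(y))/(\lambda h)$. Hence, pointwise on this set,
\[
|\bar F(y)-\bar F(y')|\le2\|f\|_\infty\min\{1,|y-y'|/(\lambda|h|)\}.
\]
Where $h=0$, we have $y^u_t-y^v_t=e^{-\alpha t}(u-v)$. Splitting $\{h\neq0\}$ at $|h|=\lambda^{-1/2}$, we find
\[
\|\bar F(y^u_t)-\bar F(y^v_t)\|\le2R\Lip(f)e^{-\alpha t}+\delta_\lambda,
\]
where
\[
\delta_\lambda:=2\|f\|_\infty\Big(|\{0<|h|<\lambda^{-1/2}\}|^{1/2}+2(R+c_1)\lambda^{-1/2}\Big)\to0\quad\text{as }\lambda\to\infty.
\]
Consequently
\[
\|y^u_n-y^v_n\|\le2R(1+Ln)e^{-\alpha n}+\alpha^{-1}\|K\|\delta_\lambda+O(1/k).
\]
For every large $n$ we can choose $\lambda$, and then $k$, so that this is at most $\eta/2$. We may also assume $e^{-\alpha n}R\le1$.

Approximate $z$ in $L^1$ by a continuous $\Ncal$-valued path $\tilde z$ with $\tilde z_0=\tilde z_n=0$. If the approximation is close enough and $\sup_{t\le n}\|Z_t-\tilde z_t\|$ is small enough, then both inequalities of the proposition hold for all $u,v$ in the ball. This event has positive probability, because the support of the law of $Z$ consists of all continuous $\Ncal$-valued paths starting at $0$.
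\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mixing}]
We argue as in the Harris-type theorems of \cite{HM08,HMS}. Take $V$ and $C_2$ from Proposition \ref{prop:LY}, and let $V^*$ be the supremum of $V$ on $\{\|u\|\le c_1+3\}$. Apply Proposition \ref{prop:irr} with $R=8c_1$ and $\eta=\min\{1,(8C_2V^*)^{-1}\}$, and with $n$ so large that $e^{-\alpha n/4}\le1/2$. Put $\theta:=\rho/(8c_1)\le1$ and
\[
[G]_0:=\sup_{u,v}\frac{|G(u)-G(v)|}{1+\theta\|u\|+\theta\|v\|},\qquad[G]:=\max\Big\{[G]_0,\frac{[G]_V}{4C_2}\Big\}.
\]
Let $G\in\Dcal$ with $[G]\le1$. Since $N(G)\le[G]_0$, Proposition \ref{prop:LY} gives $[P_nG]_V\le3C_2$.

Now let $\sigma:=\|u\|+\|v\|$. By \eqref{eq:mom}, $\E\|U^u_n\|+\E\|U^v_n\|\le\sigma/2+2c_1$. If $\sigma\ge R$, then $\theta\sigma\ge\rho$ and
\[
|P_nG(u)-P_nG(v)|\le1+\tfrac34\theta\sigma\le(1-\rho/8)(1+\theta\sigma).
\]
If $\sigma<R$, then by \eqref{eq:twopoint} we have $|G(U^u_n)-G(U^v_n)|\le1/2$ on the event of Proposition \ref{prop:irr}. Hence
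\[
|P_nG(u)-P_nG(v)|\le1-\rho/2+\theta(\sigma/2+2c_1)\le(1-\rho/4)(1+\theta\sigma).
\]
We have shown that $[P_nG]\le(1-\rho/8)[G]$ on $\Dcal$.

Since $[P_sG]\le C\Lip(G)$ for $0\le s\le n$, iteration gives
\[
|P_tG(u)-P_tG(v)|\le Ce^{-\gamma t}(1+\|u\|+\|v\|)\Lip(G).
\]
This extends from $\Dcal$ to all Lipschitz $G$, by composing with finite rank orthogonal projections and mollifying. By Lemma \ref{lem:basic}, there is an invariant measure $\mu$, and it has a finite first moment. Integrating in $v$ against $\mu$ proves \eqref{eq:mix}, which implies uniqueness.
\end{proof}

\begin{rem}
In \cite{KT} the gain may be unbounded. Under (N1), uniqueness holds for every Lipschitz $f$. Indeed, \eqref{eq:couple} does not use boundedness, and it shows that the laws of $\tilde U$ and $U^v$ on $C([0,\infty);H)$ are equivalent. By Birkhoff's theorem, any two ergodic invariant measures then coincide. Existence can fail, however. If $|\Bcal|=1$, $w\equiv\lambda>\alpha$ and $f(s)=\sqrt{1+s^2}$, then Jensen's inequality shows that $(U_t,1)$ has drift at least $\lambda-\alpha$, so it tends to infinity.
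\end{rem}

\subsection{Sharpness of the condition on the noise}

\begin{thm}\label{thm:sharp}
Let $\alpha>0$, let $f$ be logistic, and let $c^{-1}\le|b|\le c$ a.e. The following are equivalent.
\begin{enumerate}
\item $b$ is separating up to sign.
\item For every bounded kernel $w$, the conclusion of Theorem \ref{thm:mixing} holds.
\item For every bounded, symmetric, nonnegative definite kernel of rank one, the invariant probability measure is unique.
\end{enumerate}
\end{thm}

\begin{proof}
It remains to show that (3) fails if (1) does. Let $\varsigma(x)$ be the sign of the first nonzero entry of $b(x)$. Let $\Gcal$ be the $\sigma$-algebra on $\Bcal$ generated by $\varsigma b$. Let $\Pi:=I-\E[\,\cdot\,|\Gcal]$ on $H$, where the conditional expectation refers to normalized Lebesgue measure. If $\Pi$ annihilated the coordinate functions, then $x$ would a.e.\ be a function of $\varsigma(x)b(x)$, and (1) would hold. So $\Pi\ne0$.

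In fact $\Pi$ has rank at least two. Otherwise $\Pi=(\cdot,g_0)g_0$ for some $g_0\neq0$ with mean zero. Split $\{g_0>0\}$ into two sets $E,E'$ of positive measure. Then $\E[1_E|\Gcal]=1_E-(1_E,g_0)g_0$ is negative on $E'$, which is impossible.

Since $\Pi$ preserves $L^\infty$, which is dense in $H$, there is a bounded $g_1\in\Pi(H)$ with $\|g_1\|=1$ and $\int\varsigma g_1\,\dd x=0$. Put $g:=\varsigma g_1$. For $z\in\Ncal$, the function $\varsigma z$ is $\Gcal$-measurable. As $f-\frac12$ is odd, we get
\begin{equation}\label{eq:blind}
(g,z)=0,\qquad(g,F(z))=(g_1,f(\varsigma z)-\tfrac12)=0\qquad(z\in\Ncal).
\end{equation}

Take $w(x,y):=\lambda g(x)g(y)$ with $\lambda>0$. By \eqref{eq:blind}, $U^0=Z$, so $\mu_0$ is invariant. Also by \eqref{eq:blind}, $U^g_t=Z_t+y_tg$, where $y_0=1$ and
\[
\dot y_t=y_t\big(\lambda\Psi(U^g_t)-\alpha\big),\qquad\Psi(u):=\int_0^1\int_\Bcal g^2f'\big(u-r(u,g)g\big)\,\dd x\,\dd r.
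\]
The function $\Psi$ is positive, bounded, continuous and independent of $\lambda$. The process $y$ is positive and, by \eqref{eq:incl}, has a deterministic upper bound. Integrating the equation for $\log y$, we find
\[
\limsup_{T\to\infty}\frac1T\int_0^T\E\Psi(U^g_t)\,\dd t\le\frac\alpha\lambda.
\]
By Lemma \ref{lem:basic}, there is an invariant measure $\mu'$ with $\int\Psi\,\dd\mu'\le\alpha/\lambda$. For $\lambda>\alpha/\int\Psi\,\dd\mu_0$, it differs from $\mu_0$.
\end{proof}

\subsection{Gibbs measures and detailed balance}

A probability measure is \emph{symmetrizing} if it is invariant and every $P_t$ is self-adjoint on its $L^2$-space.

\begin{thm}\label{thm:gibbs}
Consider the condition that, for some measurable $a:\Bcal\to\R$,
\begin{equation}\label{eq:FD}
w(x,y)=Q(x,y)a(y)\quad\text{a.e.}
\end{equation}
\begin{enumerate}
\item If \eqref{eq:FD} holds, there is a symmetrizing measure. If $a$ is bounded, it is unique and proportional to $\exp\big(2\int_\Bcal a\varphi(u)\,\dd x\big)\mu_0(\dd u)$.
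\item Under (N2) or (N3), the invariant measure is symmetrizing only if \eqref{eq:FD} holds.
\end{enumerate}
\end{thm}

\begin{proof}
(1) For bounded $a$ this is the classical argument; compare \cite{Zabczyk}. Condition (N1) holds, which gives uniqueness. The drift is $-\alpha u+Q\nabla\Phi(u)$, where $\Phi$ is as in Theorem \ref{thm:gradient} and $\nabla\Phi=aF$ is bounded and Lipschitz. Work on the invariant subspace $\Ncal$. Replace $\Phi$ by $\Phi_k:=\Phi\circ\Pi_k$, where $\Pi_k$ projects onto the first $k$ eigenvectors of $Q$ in $\Ncal$. The equation then splits into a finite-dimensional gradient diffusion and an independent Ornstein--Uhlenbeck process, so it is symmetric for $e^{2\Phi_k}\mu_0$. As $k\to\infty$, the solutions converge pathwise by Gronwall's lemma. Since $|\Phi_k(u)|\le C\|u\|$, dominated convergence gives symmetry for $e^{2\Phi}\mu_0$.

For general $a$, apply this to $a1_{\{|a|\le k\}}$. The corresponding operators $K_k$ converge to $K$ in norm, and \eqref{eq:incl} holds for all of them with the same $\Ccal_0$. By Lemma \ref{lem:basic}, their symmetrizing measures are tight. Since $f$ is bounded, the solutions converge uniformly in the initial datum and the noise, on bounded time intervals. Testing with bounded Lipschitz functions shows that every limit measure is symmetrizing.

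(2) Let $\mu$ be symmetrizing and let $U$ be stationary. For $\phi\in H$ and a Lipschitz $C^1$ function $G$, the symmetry of the law of $(U_0,U_t)$ gives
\[
2\,\E[G(U_0)(U_t-U_0,\phi)]=-\E[(G(U_t)-G(U_0))(U_t-U_0,\phi)].
\]
We have $U_t-U_0=X_t+O(t)$ in $L^2(\Omega;H)$, and $X$ is independent of $U_0$. Dividing by $t$ and letting $t\to0$, we obtain
\[
\int\partial_{Q\phi}G\,\dd\mu=-\int G\,\Upsilon_\phi\,\dd\mu,\qquad\Upsilon_\phi(u):=2(-\alpha u+KF(u),\phi).
\]
Let $G$ be a smooth bump function of $\|u-u'\|^2$, for some $u'\in H$. Applying the last identity twice gives
\[
\int\partial_{Q\phi}\partial_{Q\psi}G\,\dd\mu=\int G\,(\partial_{Q\psi}\Upsilon_\phi+\Upsilon_\phi\Upsilon_\psi)\,\dd\mu.
\]
The left side is symmetric in $\phi$ and $\psi$. By continuity, $\partial_{Q\psi}\Upsilon_\phi=\partial_{Q\phi}\Upsilon_\psi$ on $\supp\mu$. This is \eqref{eq:curl}, with $M=Q$, for every $u\in\supp\mu$.

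The support of $\mu$ is invariant under translation by $\Ncal$. Indeed, $U^v_t-Z_t\to v$ as $t\to0$, uniformly in the noise and locally uniformly in $v$, and the law of $Z_t$ has support $\Ncal$. So if $u\in\supp\mu$ and $h\in\Ncal$, then for small $t$ any given ball around $u+h$ is reached with positive probability from all $v$ near $u$. By invariance, that ball has positive $\mu$-measure.

Choose $u\in\Rcal\cap\supp\mu$. Lemma \ref{lem:sep}, case (1) or (3) with $g=b$, gives $q_{\phi,\psi}=0$; under (N3) this function is bounded, so case (3) applies. Since $b\ne0$ a.e., the last step in the proof of Theorem \ref{thm:gradient} gives $K^*\phi=aQ\phi$ for all $\phi$. This is \eqref{eq:FD}.
\end{proof}

\begin{rem}
The Gibbs measure in \cite{KT} is stated under the hypothesis $B=K$. In our normalization, this has to be read as the condition $Q=\varepsilon^2K$ on the covariance, which is \eqref{eq:FD} with $a=\varepsilon^{-2}$. Both this noise and the literal choice $Q=\varepsilon^2K^2$ satisfy (N1).
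\end{rem}

\section{Examples of kernels and noises}\label{sec:ex}

In this section $f$ is logistic.

\begin{ex}[One Brownian motion]
Let $\Bcal=[0,1]$, and let the noise be $\varepsilon(1+\delta x)\,\dd\beta_t$ with $\varepsilon>0$. For every $\delta>0$, the field is exponentially mixing for all bounded kernels and all $\alpha>0$. For $\delta=0$, some rank one kernel has several invariant measures.

In dimension $d$, the $d$ profiles $x_j-x_j^*$ satisfy the conditions on the noise in (N3), provided that $x^*$ lies outside the convex hull of $\Bcal$. The $d+1$ profiles $1,x_1,\dots,x_d$ satisfy (N2), and so give mixing for every square integrable kernel.
\end{ex}

\begin{ex}[Cosine correlations]
Let $\Bcal=[0,\ell]$ and $Q(x,y)=\cos k(x-y)$ with $k>0$, so that $b(x)=(\cos kx,\sin kx)$. By Theorem \ref{thm:sharp}, the field is mixing for all bounded kernels if and only if $k\ell\le\pi$.
\end{ex}

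\begin{ex}[A Mexican hat without gradient structure]
Let $\Bcal=[0,\ell]$ and $w(x,y)=J(x-y)$, where
\[
J(x)=e^{-x^2/2}-Ae^{-x^2/s^2},\qquad0<A<1,\quad s>\sqrt2/A.
\]
This is the range just beyond the one treated in \cite[Section 4]{KT}. Since $J(0)>0$, we have $(K1_I,1_I)>0$ for short intervals $I$. On the other hand, $(K1,1)/\ell\to\int_\R J<0$ as $\ell\to\infty$. For large $\ell$, Corollary \ref{cor:conj} shows that no adapted Hilbert space carries a gradient structure. Theorem \ref{thm:mixing} still applies to this kernel.
\end{ex}

\begin{ex}[Excitatory and inhibitory sites]
Let $J$ be continuous, even and nonnegative definite. Let $w(x,y)=J(x-y)a(y)$, where $a$ is bounded and changes sign. In general this kernel is neither symmetric nor semidefinite. By Theorem \ref{thm:gradient}(1), the space $H_{-1}$ built from $J$ nevertheless carries a gradient structure. If $Q(x,y)=J(x-y)$, the field converges exponentially fast to the Gibbs measure of Theorem \ref{thm:gibbs}.
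\end{ex}

\section{Summary \& Discussion}\label{sec:sum}

For the logistic gain, the gradient structure and the ergodicity of the Amari model have different sources. A gradient structure in a Hilbert space is a rigid property of the kernel: under the hypotheses of Theorem \ref{thm:gradient}, it amounts to the factorization \eqref{eq:factor}. Exponential mixing needs no such structure. For noise of intensity bounded above and below, it holds for all bounded kernels exactly when the noise tells the sites apart up to sign.

Several questions remain. Our constants come partly from compactness and are not explicit. In multistable regimes one expects the rate to be exponentially small in the noise level; sharp asymptotics for infinite-dimensional gradient systems are given by Brooks and Di Ges\`u \cite{BD}. We do not know whether analyticity of the gain can be dropped from (N2), or the lower bound on the intensity from (N3). Multiplicative noise, unbounded domains and convergence in total variation are not treated here.

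\appendix
\section{Decay of Laplace transforms}\label{app}

The following fact is classical. The proof is Phragm\'en's argument for the uniqueness of the Laplace transform.

\begin{lem}\label{lem:laplace}
Let $\ell>0$, and let $\varrho$ be a finite signed measure on $[\ell,\infty)$ with $|\int e^{-tz}\varrho(\dd z)|\le Ce^{-2\ell t}$ for all $t\ge0$. Then $\varrho$ vanishes on $[\ell,2\ell)$.
\end{lem}

\begin{proof}
Let $s\in(\ell,2\ell)$ with $\varrho(\{s\})=0$. Expanding the exponential gives
\[
\Big|\int\big(1-\exp(-e^{t(s-z)})\big)\varrho(\dd z)\Big|\le\sum_{k\ge1}\frac{e^{kts}}{k!}\Big|\int e^{-ktz}\varrho(\dd z)\Big|\le C\big(\exp(e^{-t(2\ell-s)})-1\big).
\]
As $t\to\infty$, the right side tends to $0$ and the left side tends to $|\varrho([\ell,s))|$. Thus $\varrho([\ell,s))=0$ for all but countably many $s\in(\ell,2\ell)$, and the claim follows.
\end{proof}

\end{document}
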